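# OPTIMAL SIZE AND EXACT MINIMAX RATES OF NEURAL OPERATOR TRANSFORMERS FOR THE FRÉCHET-HÖLDER CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how large a Transformer must be to approximate a $\beta$-Hölder operator on a Sobolev ball of order $\alpha$, and how fast such an operator can be learned. The optimal size for accuracy $\epsilon$ on the ball of radius $R$ is $\exp\{\Theta((R\epsilon^{-1/\beta})^{1/\alpha})\}$. It is attained with one block, one attention head and one hidden layer. The hidden weights can be drawn from a law that involves no regularity parameter. Least squares on the last layer then gives a tuning-free, polynomial-time estimator with risk $O((\log n)^{-2\alpha\beta})$. This is the exact minimax rate, and it closes the iterated-logarithmic gap in the existing theory. The Sobolev norm of the input needs only $2\beta$ moments, and fewer do not suffice. We also determine the constant in the rate, in all parameters, up to a factor $C^{1+\beta}$ with $C$ absolute. When inputs are observed at $n_u$ random points, we improve the known discretization error by a power of $n_u$ and prove a matching lower bound for the trigonometric basis.

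## 1 INTRODUCTION

Operator learning replaces an expensive map between function spaces, such as a PDE solver, by a model fitted to input-output pairs. Transformers acting on basis coefficients are one such model. Anonymous (2026) developed a quantitative theory for them, for operators of Fréchet-Hölder smoothness $\beta$ and inputs of Sobolev regularity $\alpha$. That work constructs two-block Transformers with accuracy $\epsilon$ on the Sobolev ball of radius $R$ and with $S$ nonzero weights, where

$$\log S\lesssim (R\epsilon^{-1/\beta})^{1/\alpha}\log(R/\epsilon).$$

For sub-exponential inputs and noise, it places the minimax risk between constant multiples of

$$(\log n)^{-2\alpha\beta}\qquad\text{and}\qquad(\log n)^{-2\alpha\beta}(\log\log n)^{2\beta(\alpha+1)}.$$

The upper bound concerns a global minimizer of a nonconvex loss, over a class tuned to the regularity parameters. This leaves three questions.

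Q1. What is the smallest Transformer that reaches a given accuracy?

Q2. What is the minimax rate, and can a Transformer attain it efficiently and without tuning?

Q3. How many point values of each input are needed to keep that rate?

We answer them as follows.

1. **Approximation analysis.** We remove the factor $\log(R/\epsilon)$ from $\log S$. The number of heads, the feedforward depth and the weight bound, which all diverge in the earlier construction, become equal to one (Corollary 1). This follows from a pointwise estimate in which one network serves all radii up to a large cutoff (Theorem 1). The order of $\log S$ cannot be improved, even with unbounded weights (Theorem 2).

2. **Generalization analysis.** Fitting only the last layer gives risk $O((\log n)^{-\alpha\min\{2\beta,p\}})$ when the Sobolev norm of the input has $p$ moments and the noise coordinates have bounded variance (Theorem 3). The procedure uses nothing but the data and costs $O(n^3)$ operations.

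3. **Minimax lower bound.** This rate is optimal for all $\alpha,\beta,p>0$. For $p\ge2\beta$, the upper and lower bounds have explicit constants whose ratio depends only on $\beta$ (Theorem 4).

4. **Discretized observations.** We reduce the input discretization term from $n_u^{-2\alpha(\beta\wedge1)/(2\alpha+1)}$ to $n_u^{-2\alpha(\beta\wedge1)}$. For the trigonometric basis this gives the joint minimax rate in $(n,n_u)$ (Theorem 5).

### 1.1 Related work

**Theory of neural operators.** Error bounds in powers of $\log S/\log\log S$ appear in Cheng et al. (2026). Lanthaler & Stuart (2026) and Kovachki et al. (2024) prove exponential lower bounds on parameters and samples. Adcock et al. (2025) bound the minimax risk under a fixed product measure, and Liu (2026) finds its order for Lipschitz operators under known Gaussian or uniform product laws. Our input law is unknown and has no product structure. Yan et al. (2026) obtain power laws for Transformers when the inputs have low-dimensional structure. From Anonymous (2026) we take the setting and the idea of treating high frequencies by a Taylor expansion.

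**Functional regression.** Meister (2016) proves the rate $(\log n)^{-2\alpha\beta}$ for scalar responses, $\beta\le1$, and designs on a set with metric entropy of order $r^{-1/\alpha}$. His estimator needs $\alpha$ but not $\beta$. Like him and Anonymous (2026), we obtain lower bounds from bumps placed on a packing. The constant $2\alpha$ in our bounds is the leading constant in the entropy of the Sobolev ellipsoid; see Allard & Bölcskei (2025).

**Techniques.** Sampling neurons from a Fourier representation goes back to Barron (1993); see Klusowski & Barron (2018) for ReLU. Random features are due to Rahimi & Recht (2007), and Nelsen & Stuart (2021) use them for operators. Kajitsuka & Sato (2024) prove universality with one head. Linearizing softmax at small scores is a known device; see, for example, Ching et al. (2026). Our size lower bound uses the VC-dimension method, as in Yarotsky (2017). Our input encoder is the multilevel method of Krieg (2019), with a schedule that does not depend on the smoothness.

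## 2 PROBLEM SETUP

Fix orthonormal bases $\{\phi_i\}_{i\in\mathbb Z}$ and $\{\psi_i\}_{i\in\mathbb Z}$ of the input and output Hilbert spaces $\mathcal X$ and $\mathcal Y$. We identify both spaces with $\ell^2=\ell^2(\mathbb Z)$, with norm $\|\cdot\|$ and standard basis $e_i$. Put

$$\|x\|_\alpha^2=\sum_i(1+|i|)^{2\alpha}x_i^2,\qquad \Omega_R^\alpha=\{x:\|x\|_\alpha\le R\},$$

and let $\Pi_N$ be the projection onto the coordinates $|i|\le N$. Throughout, $\alpha,\beta,\gamma,B_0,B_1,\kappa,p$ are positive, and

$$s=\lceil\beta\rceil-1,\qquad q=\beta\wedge1,\qquad \delta_m=(2\alpha/\log m)^\alpha .$$

**Definition 1 (Operator class).** *The class $\mathcal H$ consists of the $s$ times Fréchet differentiable maps $\Psi:\ell^2\to\ell^2$ such that, for all $x,x'$,*

$$\max_{0\le l\le s}\|\mathcal D^l\Psi(x)\|\le B_0,\qquad \|\mathcal D^s\Psi(x)-\mathcal D^s\Psi(x')\|\le B_0\|x-x'\|^{\beta-s},\qquad\|\Psi(x)\|_\gamma\le B_1 .$$

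Derivatives carry the multilinear operator norm. This is the class $\mathcal H^{\beta,\gamma}(B_0,B_1)$ of Anonymous (2026).

**Definition 2 (Input laws).** *The class $\mathcal P_{\alpha,p}(\kappa)$ consists of the Borel probability measures $\nu$ on $\ell^2$ with $\mathbb E_{x\sim\nu}\|x\|_\alpha^p\le\kappa^p$.*

### 2.1 Transformer architecture

We use the architecture of Anonymous (2026). Coordinate $x_i$ is embedded as the token $z_i=\eta x_i+P_i\in\mathbb R^D$, where $P$ is a fixed positional encoding. An attention layer with $H$ heads and window $U$ maps

$$z_i\mapsto z_i+\sum_{h=1}^H\frac{\sum_{|j-i|\le U}\exp\langle K^{(h)}z_j,Q^{(h)}z_i\rangle\,V^{(h)}z_j}{\sum_{|j-i|\le U}\exp\langle K^{(h)}z_j,Q^{(h)}z_i\rangle},$$

with matrices of size at most $D\times D$. A block is an attention layer followed by a position-wise feedforward network with activation $\sigma(u)=\max\{u,0\}$. That network has $L$ hidden layers, width at most $W$ and at most $S$ nonzero parameters. A Transformer has $M$ blocks, the last with scalar output, and all its weights lie in $[-B,B]$.

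The map $\mathrm{Clip}_{N,\Gamma}$ sets the output coordinates $|i|>N$ to zero and clips the others to $[-\Gamma,\Gamma]$. The class of clipped Transformers is denoted by $\mathcal T_{N,\Gamma}(M,D,U,H,L,W,S,B)$.

### 2.2 A Transformer with frozen hidden weights

Given integers $m\ge2$ and $N\ge1$, put

$$\rho=e^{\sqrt{\log m}},\qquad J=\lfloor\log_2\rho\rfloor,\qquad I=\{-N,\dots,N\}.$$

Thus $\rho$ grows faster than every power of $\log m$ and more slowly than every positive power of $m$. Draw independently

$$\mathsf k\sim\mathrm{Unif}\{1,\dots,N\},\quad \mathsf j\sim\mathrm{Unif}\{0,\dots,J\},\quad g\sim\mathcal N(0,\mathrm{Id}_{\mathbb R^I}),\quad b\sim\mathrm{Unif}[-2\rho^2,2\rho^2].$$

Set $\omega_i=2^{\mathsf j}g_i$ for $|i|<\mathsf k$, set $\omega_i=g_i$ otherwise, and let $w=\omega/\|\omega\|$. The *seed* consists of $m$ independent copies of this draw, which give pairs $(w_l,b_l)_{l\le m}$. For $i,j\in I$ define

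$$\pi_{ij}=\frac{e^{x_j/m}}{\sum_{|j'-i|\le2N}e^{x_{j'}/m}},\qquad \tilde x^{(i)}_j=x_i+(4N+1)m(\pi_{ij}-\pi_{ii}).$$

For a *readout* $a\in\mathbb R^{I\times m}$, let

$$[\varphi_a(x)]_i=\sum_{l=1}^m a_{il}\,\sigma\big(\langle w_l,\tilde x^{(i)}\rangle-b_l\big)\quad(i\in I),\qquad[\varphi_a(x)]_i=0\quad(i\notin I).$$

By Lemma 1, when $m$ is large, $N\le\rho$ and $\|x\|_\infty\le\rho$, the coordinates in $I$ are computed by a Transformer with $M=H=L=1$ whose last linear layer is $a$.

## 3 APPROXIMATION ERROR ANALYSIS

We measure the difficulty of an input by the norm

$$|x|_m=\Big(\sum_i\min\{1,\delta_m(1+|i|)^\alpha\}^2x_i^2\Big)^{1/2}\le\min\{\|x\|,\ \delta_m\|x\|_\alpha\}.$$

**Theorem 1 (Main approximation result).** *There are constants $m_0=m_0(\alpha,\beta)$ and $C_\beta$ with the following property. Let $m\ge m_0$, $\log m\le N\le\rho$ and $\Psi_0\in\mathcal H$. Then there are a readout $a$ and a number $\xi\ge0$, both measurable functions of the seed, with $\mathbb E\xi^2\le\rho^{-q}$ and $\mathbb E\sum_{i,l}a_{il}^2\le B_0^2\rho^{-2}$, such that*

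$$\|\varphi_a(x)-\Psi_0(x)\|\le B_0\min\Big\{C_\beta,\frac{2(40|x|_m)^\beta}{s!}\Big\}+2B_0\big(1\wedge\|x-\Pi_Nx\|^q\big)+B_1N^{-\gamma}+B_0\xi$$

*simultaneously for all $x\in\ell^2$ with $\|x\|_\infty\le\rho$.*

The proof is in Appendices B.1–B.4. The earlier analysis loses logarithms in two places. A grid on a box around a $k$-dimensional ellipsoid has $e^{\Omega(k\log k)}$ cells. Also, truncating the input law at one large radius charges every input the error of that radius.

We avoid both losses by averaging Taylor polynomials of $\Psi_0$ over the position of a stopped Brownian motion. The motion starts from the low frequencies of $x$ and stops on entering an ellipsoid that grows with time. The smoothing scale therefore adapts to $\|x\|_\alpha$. The Fourier cost of each scale is a volume ratio of size $e^{O(k)}$, and the Markov property makes the costs of different scales add.

In the next two results, constants depend only on $(\alpha,\beta,\gamma,B_0,B_1)$, and

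$$X=(R\epsilon^{-1/\beta})^{1/\alpha},\qquad X^+=\max\{(R\epsilon^{-1/q})^{1/\alpha},\epsilon^{-1/\gamma}\}.$$

**Corollary 1 (Size upper bound).** *Let $R\ge1$, $\epsilon\in(0,1)$, $\Gamma\ge B_1$ and $\Psi_0\in\mathcal H$. There is $\varphi\in\mathcal T_{N,\Gamma}(M,D,U,H,L,W,S,B)$ with $\sup_{x\in\Omega_R^\alpha}\|\varphi(x)-\Psi_0(x)\|\le\epsilon$, where*

$$M=H=L=B=1,\qquad\max\{D,U,N\}\lesssim X^+,\qquad\log(W\vee S)\lesssim X .$$

Theorem 1 of Anonymous (2026) has the same bound on $D,U,N$. Its other parameters are $M=2$, $H\lesssim X^+$, $L\lesssim X\log^2(R/\epsilon)$, $\log B\lesssim\log(R/\epsilon)$ and $\log(W\vee S)\lesssim X\log(R/\epsilon)$. Its positional encoding is sinusoidal, while ours is one-hot.

**Theorem 2 (Size lower bound).** *There is $\epsilon_0>0$ such that the following holds for $R\ge1$ and $0<\epsilon\le\epsilon_0$. Suppose that every $\Psi_0\in\mathcal H$ is approximated within $\epsilon$, uniformly on $\Omega_R^\alpha$, by a member of $\mathcal T_{N,\Gamma}(M,D,U,H,L,W,S,\infty)$. The positional encoding may depend on $\Psi_0$. Then*

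$$\log\max\{M,D,U,H,S\}\gtrsim X,\qquad MU\gtrsim(R\epsilon^{-1/q})^{1/\alpha},\qquad N\gtrsim\epsilon^{-1/\gamma}.$$

Corollary 1 is proved in Appendix B.5 and Theorem 2 in Appendix D.1.

## 4 GENERALIZATION ERROR ANALYSIS

### 4.1 Upper and lower bounds

We observe $n$ independent copies $(x^j,y^j)$ of $(x,\Psi_0(x)+\varepsilon)$ with $x\sim\nu$. The noise $\varepsilon$ is independent of $x$, and its coordinates are centered with variance at most $\sigma_\varepsilon^2$. White noise and zero noise are both allowed.

Draw the network of Section 2.2 with

$$m=\big\lceil ne^{-2\sqrt{\log n}}\big\rceil,\qquad N=\lfloor\rho\rfloor,$$

and put $\Gamma=\log n$. Write $\bar x$ for $x$ with every coordinate clipped to $[-\rho,\rho]$. The estimator is

$$\hat\Psi_n(x)=\mathrm{Clip}_{N,\Gamma}\,\varphi_{\hat a}(\bar x),\qquad \hat a\in\arg\min_a\sum_{j=1}^n\|\varphi_a(\bar x^j)-\Pi_Ny^j\|^2,\tag{1}$$

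where we take the minimizer of least norm. Computing it means solving $2N+1$ linear least-squares problems of size $n\times m$, which takes $O(n^3)$ operations. Risks include the expectation over the seed. Define

$$\epsilon_n=\frac{B_0\kappa^\beta}{s!}\Big(\frac{2\alpha}{\log n}\Big)^{\alpha\beta}.$$

Below, suprema are over $\Psi_0\in\mathcal H$ and $\nu\in\mathcal P_{\alpha,p}(\kappa)$. The constants $n_0,c,C$ depend only on $(\alpha,\beta,\gamma,B_0,B_1,\kappa,p,\sigma_\varepsilon)$.

**Theorem 3 (Upper bound).** *For $n\ge n_0$,*

$$\sup\mathbb E\|\hat\Psi_n-\Psi_0\|^2_{L^2(\nu)}\le\begin{cases}(6\cdot40^\beta\,\epsilon_n)^2,&p\ge2\beta,\\ C(\log n)^{-\alpha p},&p<2\beta.\end{cases}$$

**Theorem 4 (Minimax lower bound).** *For $n\ge n_0$, every noise law as above and every measurable, possibly randomized, estimator $\hat\Psi$,*

$$\sup\mathbb E\|\hat\Psi-\Psi_0\|^2_{L^2(\nu)}\ge\begin{cases}(12^{-\beta}\epsilon_n/26)^2,&p\ge2\beta,\\ c(\log n)^{-\alpha p},&p<2\beta.\end{cases}$$

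*For $p\ge2\beta$ the bound already holds over laws supported on $\Omega_\kappa^\alpha$.*

The proofs are in Appendices C.2 and D.2.

Anonymous (2026) assumes $\mathbb E\exp(\|x\|_\alpha/\kappa)\le2$. That class of laws contains all laws on $\Omega^\alpha_{\kappa\log2}$ and is contained in $\mathcal P_{\alpha,2\beta}(C_\beta\kappa)$. Its minimax risk is therefore of exact order $(\log n)^{-2\alpha\beta}$, and the single estimator (1) attains this order for all values of the parameters.

**Remark 1.** The improvement also holds for least squares over a whole Transformer class, which is the estimator of Anonymous (2026). Assume sub-exponential inputs and noise and a measurable minimizer, as in that work. Its Lemmas 5 and 6 bound the risk by four times the best squared $L^2(\nu)$ error in the input-clipped class, plus

$$O\big(n^{-1}N\Gamma^2M^3L(S+HD^2)\log(n\rho BDHLW)\big).$$

Take the class of Lemma 1 below with $m=\lceil\sqrt n\rceil$, $N=\lfloor\rho\rfloor$ and $B=m^2$. The displayed term is then $n^{-1/2+o(1)}$. The approximation term is $O((\log n)^{-2\alpha\beta})$, by (9) applied to a seed chosen as in Appendix B.5. Nothing else in this paper uses this remark.

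### 4.2 Discretized observations on random grids

Let $\mathcal X=L^2(\mu_u)$ and $\mathcal Y=L^2(\mu_v)$ for probability measures $\mu_u,\mu_v$, and assume $|\phi_i|\le C_\phi$ and $|\psi_i|\le C_\psi$. For each training input $x$ we observe

$$(u_l,x(u_l))_{l\le n_u}\qquad\text{and}\qquad(v_l,\Psi_0(x)(v_l)+\varepsilon_l)_{l\le n_v}.$$

The points $u_l\sim\mu_u$ and $v_l\sim\mu_v$ are drawn afresh for each input. The errors $\varepsilon_l$ have a common centered law with variance at most $\sigma_\varepsilon^2$. Inputs, points and errors are all independent. Point values refer to jointly measurable representatives, whose choice affects the data only on a null event. The test input is observed at $n_u$ fresh points.

We encode an input as follows. If $n_u=1$, put $\hat x=0$. Otherwise let $l_*$ be the largest integer with $2\cdot4^{l_*}\le n_u$. Split off disjoint batches $\mathcal U_0,\dots,\mathcal U_{l_*}$ of the points, with $|\mathcal U_l|=2^{2l_*-l}$, and put $k_l=4^{l_*-l}$. Starting from $x^{[l_*+1]}=0$, compute for $l=l_*,\dots,0$

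$$x^{[l]}=x^{[l+1]}+\sum_{|i|<k_l}\Big\{\frac1{|\mathcal U_l|}\sum_{u\in\mathcal U_l}\big(x-x^{[l+1]}\big)(u)\,\phi_i(u)\Big\}\phi_i,$$

and set $\hat x=x^{[0]}$. Outputs are encoded by $\hat y_i=n_v^{-1}\sum_l\{\Psi_0(x)(v_l)+\varepsilon_l\}\psi_i(v_l)$. We apply (1) to the encoded pairs and predict $\hat\Psi_n(\hat x)$.

**Theorem 5 (Discretized observations).** *For $n\ge n_0$ and all $n_u,n_v\ge1$,*

$$\sup\mathbb E\|\hat\Psi_n(\hat x)-\Psi_0(x)\|^2\le C\Big\{(\log n)^{-\alpha\min\{2\beta,p\}}+n_u^{-\alpha\min\{2\beta,2,p\}}\Big\},$$

*where the constants may also depend on $C_\phi,C_\psi$. Suppose that $\mu_u$ is uniform on $\mathbb R/\mathbb Z$ and $\{\phi_i\}$ is the real trigonometric basis, with $\phi_i$ of frequency $|i|$. Then every predictor based on these observations has worst-case risk at least $c$ times the expression in braces.*

For $p\ge2\beta$, the fully observed rate is thus retained when $n_u\gtrsim(\log n)^{\beta\vee1}$, and for the trigonometric basis this is necessary. The bound of Anonymous (2026) asks for $n_u\gtrsim(\log n)^{(2\alpha+1)(\beta\vee1)}$ and $\alpha,\gamma>1/2$. The proof is in Appendices C.3 and D.3.

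## 5 CONCLUSIONS

A Transformer with one block, one head and one hidden layer approximates Fréchet-Hölder operators with a size whose logarithm has the optimal order. With random hidden weights and a linear fit, it attains the exact minimax rate adaptively, under the weakest moment assumption that permits that rate.

We do not determine the exact asymptotic constant: our two bounds on the root risk differ by the factor $156\cdot480^\beta$. The thresholds $m_0$ and $n_0$ are large, so the results do not predict performance at practical sample sizes. The discretization lower bound is proved only for the trigonometric basis.

## REFERENCES

B. Adcock, G. Maier, and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

T. Allard and H. Bölcskei. Metric entropy of ellipsoids in Banach spaces: Techniques and precise asymptotics. arXiv:2504.18321, 2025.

Anonymous. Approximation and generalization theory of neural operator Transformers for Fréchet-Hölder operator class. Submitted to ICLR 2027, 2026.

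M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7:36–44, 1938.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945, 1993.

K. Cheng, J. Fan, L. Song, and D.-X. Zhou. Learning Fréchet differentiable operators via prespecified neural operators. *Applied and Computational Harmonic Analysis*, 84:101878, 2026.

M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood, and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with Transformers. arXiv:2601.15014, 2026.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

T. Kajitsuka and I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? In *ICLR*, 2024.

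J. M. Klusowski and A. R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Transactions on Information Theory*, 64:7649–7656, 2018.

N. B. Kovachki, S. Lanthaler, and H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.

D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49:385–403, 2019.

S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. *IMA Journal of Numerical Analysis*, 46:647–712, 2026.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

A. Meister. Optimal classification and nonparametric regression for functional data. *Bernoulli*, 22:1729–1744, 2016.

N. H. Nelsen and A. M. Stuart. The random feature model for input-output maps between Banach spaces. *SIAM Journal on Scientific Computing*, 43:A3212–A3243, 2021.

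A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NeurIPS*, 2007.

H. Yan, Z. Shi, Y. Xi, P. Chen, and W. Liao. Neural scaling laws of Transformer operator network. arXiv:2609.33533, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

## A SUPPORTING RESULTS

For $\Psi_0\in\mathcal H$, let $T_c(x)=\sum_{l\le s}\mathcal D^l\Psi_0(c)[(x-c)^l]/l!$. Taylor's formula and Definition 1 give

$$\begin{gathered}\|\Psi_0(x)-T_c(x)\|\le \frac{B_0\|x-c\|^\beta}{s!},\qquad\|\Psi_0(x)-\Psi_0(x')\|\le2B_0(1\wedge\|x-x'\|^q),\\ \|\Psi_0(x)-\Pi_N\Psi_0(x)\|\le B_1N^{-\gamma}.\end{gathered}\tag{2}$$

Since $(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$,

$$\Theta_k:=\prod_{|i|<k}\Big(\frac k{1+|i|}\Big)^\alpha=\Big(\frac{k^{2k-1}}{(k!)^2}\Big)^\alpha\quad\text{satisfies}\quad\Big(\frac{e^{k-1}}k\Big)^{2\alpha}\le\Theta_k\le e^{2\alpha k}.\tag{3}$$

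We use the following published results.

**Fact 1** (Ledoux & Talagrand, 1991, Theorem 4.12). Let $T\subset\mathbb R^m$ be bounded, let $f_1,\dots,f_m$ be 1-Lipschitz with $f_l(0)=0$, and let $\varsigma_l$ be independent uniform signs. Then $\mathbb E\sup_{t\in T}|\sum_l\varsigma_lf_l(t_l)|^2\le4\,\mathbb E\sup_{t\in T}|\sum_l\varsigma_lt_l|^2$.

**Fact 2** (Györfi et al., 2002, Theorem 11.3). Let $(Z,Y)$ take values in $\mathbb R^d\times\mathbb R$. Assume that $f_0(Z)=\mathbb E[Y|Z]$ is bounded by $\Gamma$ and that $\mathrm{Var}(Y|Z)\le v$. Let $\hat f$ be the least-squares fit from $n$ i.i.d. copies over a linear space $\mathcal F$ of dimension $m$, clipped to $[-\Gamma,\Gamma]$. Then, with $C$ absolute,

$$\mathbb E|\hat f(Z)-f_0(Z)|^2\le8\inf_{f\in\mathcal F}\mathbb E|f(Z)-f_0(Z)|^2+C\max\{v,\Gamma^2\}\frac{m(1+\log n)}n .$$

**Fact 3** (Anthony & Bartlett, 1999, Theorem 8.14, based on work of Karpinski and Macintyre). Suppose a family of binary classifiers with $d$ real parameters is computed by an algorithm using at most $t$ arithmetic operations, exponentials and comparisons. Then its VC dimension is $O(t^2d^2)$.

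**Fact 4** (Banach, 1938). A bounded symmetric multilinear form $A$ on a real Hilbert space has norm $\sup_{\|h\|=1}|A[h,\dots,h]|$.

## B APPROXIMATION ERROR ANALYSIS

In Appendices B.1–B.4 we assume $\log m\le N\le\rho$ and $m\ge m_0(\alpha,\beta)$, enlarging $m_0$ when needed. Constants $C,C_\beta$ depend only on $\beta$. Note that $|I|\le3\rho$.

### B.1 Realization by one attention head

**Lemma 1.** *On $\{\|x\|_\infty\le\rho\}$ we have $\|\tilde x^{(i)}-\Pi_Nx\|\le\rho^3/m$ for all $i\in I$. On this set, the coordinates of $\varphi_a$ in $I$ are those of a Transformer with*

$$M=H=L=1,\quad U=2N,\quad D=4N+4,\quad W=(2N+1)m,\quad S\le(D+2)W.$$

*Its embedding and attention weights are bounded by $1$, its hidden-layer weights are bounded by $m^2$, and its output weights are the $a_{il}$.*

*Proof.* For $i,i',j\in I$, the mean value theorem gives

$$(4N+1)m(\pi_{i'j}-\pi_{i'i})=(x_j-x_i)e^u\quad\text{for some }|u|\le2\rho/m\le1.\tag{4}$$

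Taking $i'=i$ shows $|\tilde x^{(i)}_j-x_j|\le8\rho^2/m$. The first claim follows because $8\sqrt{3\rho}\le\rho$.

Embed $x_i$ as $(x_i,1,e_i,0)\in\mathbb R\times\mathbb R\times\mathbb R^I\times\mathbb R^I$, with third block zero if $i\notin I$. Let the query be the second entry, and let the key be the first entry divided by $m$. Let the value matrix send the third block to the fourth. The window of each $i'\in I$ contains $I$, so after attention that token equals $(x_{i'},1,e_{i'},(\pi_{i'j})_{j\in I})$.

Give the hidden layer one neuron for each pair $(i,l)$, with output weight $a_{il}$. It maps a token $(u,1,\mathsf e,\pi)$ to

$$\sigma\Big(\sum_{j\in I}w_{l,j}\{u+(4N+1)m(\pi_j-\pi_i)\}-b_l-15\rho^2(1-\mathsf e_i)\Big).$$

At token $i$ this is $\sigma(\langle w_l,\tilde x^{(i)}\rangle-b_l)$. At a token $i'\in I\setminus\{i\}$, each expression in braces is at most $7\rho$ in absolute value by (4). The argument of $\sigma$ is then at most $7\rho\sqrt{3\rho}+2\rho^2-15\rho^2\le0$, so the neuron vanishes. All its weights are at most $m\rho^C\le m^2$. □

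### B.2 Smoothing by a stopped Brownian motion

Put

$$k=\Big\lceil\frac{\log m}{2\alpha+5}\Big\rceil\le N,\qquad d=2k-1,\qquad r_j=2^{-j}\sqrt d .$$

Write $x\in\mathbb R^I$ as $x=z+t$, where $z\in\mathbb R^d$ carries the coordinates $|i|<k$ and $t$ carries the others. Let $j_0$ be the least integer with $r_{j_0}\le s+1$. Then $0\le j_0\le J$. For $j_0\le j\le J$, let $G_j$ be the density of $\mathcal N(0,4^{-j}\mathrm{Id}_d)$, and let

$$E_j=\{y\in\mathbb R^d:k^{-\alpha}\|y\|_\alpha\le4r_j\}.$$

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$, and $G_j(0)=(2\pi r_j^2/d)^{-d/2}$. By (3),

$$G_j(0)\,\mathrm{vol}(E_j)\le(4\sqrt e)^d\,\Theta_k\le\mathcal V:=e^{(2\alpha+4)k}\le e^{2\alpha+4}\,m^{1-1/(2\alpha+5)}.\tag{5}$$

Let $\mathsf Z$ be a standard Brownian motion in $\mathbb R^d$, and put $c_j=z+\mathsf Z(4^{-j})$. Time increases as $j$ decreases. Let $\tau$ be the largest $j\in[j_0,J]$ with $c_j\in E_j$, if there is one. With $n_\beta=2(s+1)^2$, define

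$$\chi(t)=e^{-\|t\|^2/2}\sum_{l<n_\beta}\frac{(\|t\|^2/2)^l}{l!},\qquad Y(x)=\begin{cases}\chi(t)\,T_{c_\tau}(x),&\tau\text{ exists},\\0,&\text{otherwise},\end{cases}\qquad F(x)=\mathbb EY(x).$$

**Lemma 2.** *For every $x\in\mathbb R^I$,*

$$\|F(x)-\Psi_0(x)\|\le B_0\min\{C_\beta,\,2(40|x|_m)^\beta/s!\}+B_0\rho^{-2q/3}.$$

*Proof.* **Step 1: the cutoff.** We have $0<\chi\le1$ and $\chi(t)\|t\|^\beta\le C_\beta$. Using $n_\beta!\ge(n_\beta/e)^{n_\beta}$,

$$1-\chi(t)\le1\wedge\frac{(\|t\|^2/2)^{n_\beta}}{n_\beta!}\le1\wedge\Big(\frac{\|t\|}{s+1}\Big)^{2n_\beta}\le\frac{\|t\|^\beta}{s!}.$$

When $\tau$ exists, (2) gives

$$\|Y(x)-\Psi_0(x)\|\le B_0\chi(t)\|x-c_\tau\|^\beta/s!+B_0(1-\chi(t)).\tag{6}$$

Otherwise the left side is at most $B_0$. In both cases it is at most $C_\beta B_0(1+\max_j\|\mathsf Z(4^{-j})\|^\beta)$. Since $\sum_j\mathbb E\|\mathsf Z(4^{-j})\|^{2\beta}\le C_\beta\sum_jr_j^{2\beta}\le C_\beta$,

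$$\mathbb E\|Y(x)-\Psi_0(x)\|^2\le C_\beta^2B_0^2.\tag{7}$$

This proves the bound with $C_\beta$.

**Step 2: the stopping scale.** Let $\mathcal G$ be the event that $\|\mathsf Z(4^{-j})\|\le2r_j$ for all $j\in[j_0,J]$. Gaussian concentration gives $\mathbb P(\mathcal G^c)\le(J+1)e^{-d/2}$.

Put $\theta=k^{-\alpha}\|z\|_\alpha$. We have $k^{-\alpha}\|y\|_\alpha\le\|y\|$ on $\mathbb R^d$. So on $\mathcal G$, the inequality $\theta\le2r_j$ implies $c_j\in E_j$. This has two consequences on $\mathcal G$.

- If $\tau$ exists, then either $\tau=J$ or $\theta>2r_{\tau+1}=r_\tau$. Hence $\|c_\tau-z\|\le2\max\{\theta,r_J\}$.
- If $\tau$ does not exist, then $\theta>2r_{j_0}>s+1$. Hence $\|Y(x)-\Psi_0(x)\|\le B_0\le B_0\theta^\beta/s!$.

**Step 3: conclusion.** Since $k^{-\alpha}\le(1+5/(2\alpha))^\alpha\delta_m\le e^{5/2}\delta_m$,

$$\theta^2+\|t\|^2=\sum_i\min\{1,k^{-\alpha}(1+|i|)^\alpha\}^2x_i^2\le e^5|x|_m^2 .$$

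On $\mathcal G$, when $\tau$ exists, we therefore have $\|x-c_\tau\|\le3\max\{e^{5/2}|x|_m,r_J\}$. As $3e^{5/2}<40$, Step 2 and (6) show that everywhere on $\mathcal G$,

$$\|Y(x)-\Psi_0(x)\|\le2B_0\{(40|x|_m)^\beta+(3r_J)^\beta\}/s!.$$

By (7), the complement of $\mathcal G$ contributes at most $C_\beta B_0\mathbb P(\mathcal G^c)^{1/2}$ to the expectation. Finally, $r_J\le2\sqrt d/\rho$ and $d\asymp\log m$, so $C_\beta\{r_J^\beta+\mathbb P(\mathcal G^c)^{1/2}\}\le\rho^{-2q/3}$ for $m\ge m_0$. □

### B.3 Representation by random neurons

**Lemma 3.** *For each $i\in I$ there is a real measurable function $\Lambda_i$ of $(\mathsf k,\mathsf j,g,b)$ with $\mathbb E\Lambda_i^2\le B_0^2\rho^C\mathcal V$ such that the $i$-th coordinate of $F$ satisfies*

$$F_i(x)=\mathbb E[\Lambda_i\,\sigma(\langle w,x\rangle-b)]\qquad\text{for all }x\in\mathbb R^I\text{ with }\|x\|\le\rho^2 .$$

*Proof.* **Step 1: separate the scales.** Let $f$ be bounded and measurable on $E_{j_0}$, which contains every $E_j$. Let $f_j=f(c_l)$, where $l$ is the largest index in $[j_0,j]$ with $c_l\in E_l$, and let $f_j=0$ if there is none. Then $f_{j_0-1}=0$ and

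$$f_j-f_{j-1}=\mathbb 1\{c_j\in E_j\}\,(f(c_j)-f_{j-1}).$$

The point $c_j$ has density $y\mapsto G_j(z-y)$. By the Markov property, the law of $(c_{j-1},\dots,c_{j_0})$ given $c_j=y$ does not depend on $z$. Taking expectations and summing gives

$$\mathbb Ef_J=\sum_{j=j_0}^J\int_{E_j}G_j(z-y)\int f\,d\mathfrak m_{j,y}\,dy.$$

Here $\mathfrak m_{j,y}$ is the point mass at $y$ minus a sub-probability kernel on $E_{j_0}$. It has total variation at most $2$ and does not depend on $z$ or $f$.

Apply this to $f(c)=\chi(t)[T_c(x)]_i$, for which $\mathbb Ef_J=F_i(x)$. Write $x-c=(z-y)+t+(y-c)$, and note that $\|y-c\|\le8(s+1)k^\alpha\le\rho$ for $y,c\in E_{j_0}$. Then $e^{\|t\|^2/2}f(c)$ is a polynomial in the at most $3\rho$ variables $(z-y,t)$. Its degree is at most $s+2n_\beta$. Its coefficients depend only on $(y,c)$ and are bounded by $B_0\rho^C$. Hence $F_i$ is a sum of at most $\rho^C$ functions

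$$\Phi(x)=t^{\mu'}e^{-\|t\|^2/2}\int G_j(z-y)(z-y)^\mu h(y)\,dy,\qquad|h|\le B_0\rho^C\,\mathbb 1_{E_j},$$

where $\mu,\mu'$ are multi-indices of order at most $s+2n_\beta$.

**Step 2: Fourier representation.** Fix one such $\Phi$. Put $\lambda=2^j\in[1,\rho]$, split $g=(g',g'')$ in the same way as $x=z+t$, and let $\omega^j=(\lambda g',g'')$. For a standard Gaussian vector $g$, the probabilists' Hermite polynomials satisfy

$$\mathbb E[\mathrm{He}_\mu(g)e^{\mathrm i\langle g,v\rangle}]=(\mathrm iv)^\mu e^{-\|v\|^2/2}.$$

With $\hat h(v)=\int h(y)e^{-\mathrm i\langle v,y\rangle}dy$, it follows that $\Phi(x)=\mathbb E[Ae^{\mathrm i\langle\omega^j,x\rangle}]$, where

$$A=G_j(0)\,\mathrm i^{-|\mu|-|\mu'|}\lambda^{-|\mu|}\,\mathrm{He}_\mu(g')\,\mathrm{He}_{\mu'}(g'')\,\hat h(\lambda g').$$

We have $|\mathrm{He}_\mu(v)|\le C_\beta(1+\|v\|)^{|\mu|}$ in every dimension. So $(1+\|v\|)^4\mathrm{He}_\mu(v)^2e^{-\|v\|^2/2}\le C_\beta$, and Plancherel's identity gives

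$$\mathbb E\big[(1+\|g'\|)^4\mathrm{He}_\mu(g')^2|\hat h(\lambda g')|^2\big]\le C_\beta(2\pi)^{-d/2}\int|\hat h(\lambda v)|^2dv=\frac{C_\beta}{G_j(0)}\int h^2 .$$

Also $\mathbb E[(1+\|g''\|)^4\mathrm{He}_{\mu'}(g'')^2]\le C_\beta N^2$ and $1+\|\omega^j\|\le\rho(1+\|g'\|)(1+\|g''\|)$. By independence and (5),

$$\mathbb E\big[|A|^2(1+\|\omega^j\|)^4\big]\le\rho^CG_j(0)\int h^2\le B_0^2\rho^C\mathcal V .$$

On the event $\{(\mathsf k,\mathsf j)=(k,j)\}$ we have $\omega=\omega^j$. This event is independent of $g$ and has probability $1/(N(J+1))\ge\rho^{-2}$. Multiply $A$ by its indicator, divide by its probability, and sum over the functions $\Phi$. This gives a random variable $A_i$ with

$$F_i(x)=\mathbb E[A_ie^{\mathrm i\langle\omega,x\rangle}],\qquad\mathbb E[|A_i|^2(1+\|\omega\|)^4]\le B_0^2\rho^C\mathcal V .$$

**Step 3: pass to ReLU.** Fix a smooth $\vartheta$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Put $f_\omega(u)=\vartheta(u/\rho^2)e^{\mathrm i\|\omega\|u}$. Then $|f_\omega''|\le C(1+\|\omega\|)^2$, and integration by parts gives

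$$f_\omega(u)=\int_{-2\rho^2}^{2\rho^2}f_\omega''(b)\,\sigma(u-b)\,db .$$

For $\|x\|\le\rho^2$ we have $f_\omega(\langle w,x\rangle)=e^{\mathrm i\langle\omega,x\rangle}$. So $\Lambda_i=4\rho^2\,\mathrm{Re}\{A_if_\omega''(b)\}$ has the required properties. □

### B.4 Proof of Theorem 1

Let $\Lambda_{il}$ be the value of $\Lambda_i$ on the $l$-th draw, and set $a_{il}=\Lambda_{il}/m$. Put

$$\Delta_i=\sup_{x\in\mathbb R^I,\ \|x\|\le\rho^2}\Big|\sum_la_{il}\sigma(\langle w_l,x\rangle-b_l)-F_i(x)\Big| .$$

By Lemma 3, symmetrization, and Fact 1 with $f_l=\mathrm{sign}(a_{il})\,\sigma$,

$$\mathbb E\Delta_i^2\le16\,\mathbb E\Big(\rho^2\Big\|\sum_l\varsigma_l|a_{il}|w_l\Big\|+\Big|\sum_l\varsigma_l|a_{il}|b_l\Big|\Big)^2\le\frac{144\rho^4\,\mathbb E\Lambda_i^2}m .$$

Let $\|x\|_\infty\le\rho$, so that $\|\Pi_Nx\|\le\rho^2$. By Lemma 1,

$$|[\varphi_a(x)]_i-F_i(\Pi_Nx)|\le\Delta_i+\Delta_i',\qquad\Delta_i':=\frac{\rho^3}m\sum_l|a_{il}|,$$

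and $\mathbb E\Delta_i'^2\le\rho^6\,\mathbb E\Lambda_i^2/m^2$. Put $\xi'=B_0^{-1}\{\sum_i(\Delta_i+\Delta_i')^2\}^{1/2}$. By Lemma 3, both $\mathbb E\xi'^2$ and $B_0^{-2}\,\mathbb E\sum a_{il}^2$ are at most $\rho^C\mathcal V/m$. By (5), this is at most $\rho^{-2}$ for $m\ge m_0$. Now

$$\|\varphi_a(x)-\Psi_0(x)\|\le B_0\xi'+\|F(\Pi_Nx)-\Psi_0(\Pi_Nx)\|+\|\Psi_0(\Pi_Nx)-\Psi_0(x)\|+\|\Pi_N\Psi_0(x)-\Psi_0(x)\|.$$

Apply Lemma 2, the bounds (2), and $|\Pi_Nx|_m\le|x|_m$. The theorem follows with $\xi=\xi'+\rho^{-2q/3}$, which satisfies $\mathbb E\xi^2\le\rho^{-q}$ for $m\ge m_0$. □

### B.5 Proof of Corollary 1

For a large constant $C_*$, take $m=\lceil e^{C_*X}\rceil$ and $N=\lceil2C_*X^+\rceil$. Since $1\le X\le X^+$, we have $\log m\le N$. Each of $R$, $1/\epsilon$ and $X^+$ is at most a fixed power of $X$, while $\rho\ge\exp\{(\sqrt{C_*}+\sqrt X)/2\}$. So for $C_*$ large enough,

$$m\ge m_0,\qquad \max\{N,R,2\}\le\rho,\qquad 2B_0\rho^{-q/2}\le\epsilon/4 .$$

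By Markov's inequality, some seed in Theorem 1 has $\xi\le2\rho^{-q/2}$ and $\max|a_{il}|\le B_0$. For $x\in\Omega_R^\alpha$ we have $\|x\|_\infty\le\rho$ and

$$|x|_m^\beta\le(2\alpha/C_*)^{\alpha\beta}\epsilon,\qquad\|x-\Pi_Nx\|^q\le C_*^{-\alpha q}\epsilon,\qquad N^{-\gamma}\le C_*^{-\gamma}\epsilon .$$

For $C_*$ large, the error is therefore at most $\epsilon$. Clipping at $\Gamma\ge B_1$ does not increase it.

In the network of Lemma 1, divide the hidden-layer weights by $m^2$. Replace each neuron by $\lceil B_0\rceil m^2$ copies with output weight $a_{il}/\lceil B_0\rceil$. By homogeneity of $\sigma$, the function is unchanged. Now $B=1$ and $\log(W\vee S)\lesssim\log m\lesssim X$. □

## C GENERALIZATION ERROR ANALYSIS

Take $m,N,\Gamma$ as in Section 4.1. For large $n$, Theorem 1 applies and $\Gamma\ge B_0$. Moreover $\delta_m/\delta_n\to1$, and $\rho^{-c}$ decays faster than every power of $\log n$ for each $c>0$. Jensen's inequality gives, for $u,b>0$ and $\nu\in\mathcal P_{\alpha,p}(\kappa)$,

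$$\mathbb E\big[1\wedge(u\|x\|_\alpha)^b\big]\le(u\kappa)^{b\wedge p}.\tag{8}$$

### C.1 Stochastic error

**Lemma 4 (Oracle inequality).** *Let $(x,\hat x,\hat y)$ satisfy $\mathbb E[\hat y_i|x,\hat x]=[\Psi_0(x)]_i$ and $\mathbb E[\hat y_i^2|x,\hat x]\le v$ for $i\in I$. Let $x'$ be $\hat x$ with its coordinates clipped to $[-\rho,\rho]$. Apply (1) to $n$ independent copies of $(\hat x,\hat y)$. Then, for every readout $a$ that is a measurable function of the seed,*

$$\mathbb E\|\hat\Psi_n(\hat x)-\Psi_0(x)\|^2\le8\,\mathbb E\|\varphi_a(x')-\Psi_0(x)\|^2+C(1+v)(\log n)^3e^{-\sqrt{\log n}} .$$

*Proof.* Condition on the seed. The problem (1) separates over $i\in I$. Fix $i$, and let $Z\in\mathbb R^m$ be the vector of the $m$ features of $x'$ used in coordinate $i$. Then $f_0(Z)=\mathbb E[\hat y_i|Z]=\mathbb E[[\Psi_0(x)]_i|Z]$ is bounded by $\Gamma$, and $\mathrm{Var}(\hat y_i|Z)\le v$. For every square-integrable $f$,

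$$\mathbb E|f(Z)-[\Psi_0(x)]_i|^2=\mathbb E|f(Z)-f_0(Z)|^2+\mathbb E|f_0(Z)-[\Psi_0(x)]_i|^2 .$$

So the inequality of Fact 2, for the linear functions of $Z$, remains true with $[\Psi_0(x)]_i$ in place of $f_0(Z)$ on both sides. Sum over $i\in I$ and add the coordinates outside $I$, where both $\hat\Psi_n$ and $\varphi_a$ vanish. Finally, average over the seed and use $(2N+1)m/n\le Ce^{-\sqrt{\log n}}$. □

### C.2 Proof of Theorem 3

Let $a,\xi$ be given by Theorem 1. If $\|x\|_\alpha\le\rho$, then $\bar x=x$. Otherwise Theorem 1 at $\bar x$ gives $\|\varphi_a(\bar x)-\Psi_0(x)\|\le C+B_0\xi$. In both cases

$$\|\varphi_a(\bar x)-\Psi_0(x)\|\le B_0\min\{C_\beta,\,2(40\delta_m\|x\|_\alpha)^\beta/s!\}+\zeta,\tag{9}$$

where

$$\zeta=C\big\{1\wedge(N^{-\alpha}\|x\|_\alpha)^q+\mathbb 1\{\|x\|_\alpha>\rho\}+N^{-\gamma}+\xi\big\}.$$

By (8), Markov's inequality and Theorem 1, $\mathbb E\zeta^2\le C\rho^{-c}$.

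Apply Lemma 4 with $\hat x=x$, $\hat y=\Psi_0(x)+\varepsilon$ and $v=B_0^2+\sigma_\varepsilon^2$. If $p\ge2\beta$, the first term of (9) has $L^2(\nu)$ norm at most $2B_0(40\kappa\delta_m)^\beta/s!$. The root risk is then at most $(2\sqrt8+o(1))\,40^\beta\epsilon_n$, uniformly in $\Psi_0$ and $\nu$, and $2\sqrt8<6$. If $p<2\beta$, the second moment of that term is at most $C\delta_m^p$ by (8). □

### C.3 Proof of the upper bound in Theorem 5

**Lemma 5 (Input encoding).** *With $C$ depending only on $\alpha$ and $C_\phi$, we have $\mathbb E[\|\hat x-x\|^2\,|\,x]\le Cn_u^{-2\alpha}\|x\|_\alpha^2$.*

*Proof.* The case $n_u=1$ is immediate. Otherwise fix $x$ and put $\mathcal E_l=\mathbb E\|x-x^{[l]}\|^2$. Given $x^{[l+1]}$, each coordinate $|i|<k_l$ of $x^{[l]}$ has mean $x_i$ and variance at most $C_\phi^2\|x-x^{[l+1]}\|^2/|\mathcal U_l|$. The other coordinates vanish. Since $2k_l/|\mathcal U_l|=2^{1-l}$,

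$$\mathcal E_l\le k_l^{-2\alpha}\|x\|_\alpha^2+2^{1-l}C_\phi^2\,\mathcal E_{l+1},\qquad\mathcal E_{l_*+1}\le\|x\|_\alpha^2 .$$

Iterating gives

$$\mathcal E_0\le4^{-2\alpha l_*}\|x\|_\alpha^2\sum_{l\ge0}16^{\alpha l}(2C_\phi^2)^l\,2^{-l(l-1)/2}.$$

The series converges, and $4^{l_*}>n_u/8$. □

The encoded outputs satisfy the hypotheses of Lemma 4 with $v=C_\psi^2(B_0^2+\sigma_\varepsilon^2)$, for every $n_v\ge1$. With $x'$ as in that lemma,

$$|x'|_m\le\delta_m\|x\|_\alpha+\|x'-x\|,\qquad\|x'-\Pi_Nx'\|\le N^{-\alpha}\|x\|_\alpha+\|x'-x\| .$$

If $\|x\|_\alpha\le\rho$, then also $\|x'-x\|\le\|\hat x-x\|$. Theorem 1 at $x'$, together with (2), therefore gives

$$\|\varphi_a(x')-\Psi_0(x)\|\le C\big\{1\wedge(\delta_m\|x\|_\alpha)^\beta+1\wedge\|\hat x-x\|^q+\zeta\big\}.$$

By (8), the first term has second moment at most $C(\log n)^{-\alpha(2\beta\wedge p)}$. Put $p'=2q\wedge p\le2$. By Lemma 5 and Jensen's inequality, the second term has second moment at most $\mathbb E\|\hat x-x\|^{p'}\le C\kappa^{p'}n_u^{-\alpha p'}$. Lemma 4 completes the proof. □

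## D LOWER BOUNDS

**Lemma 6 (Packing).** *For every $k\ge1$, the ball $\Omega_R^\alpha$ contains at least $\Theta_k$ points, one of them $0$, with mutual distances at least $Rk^{-\alpha}$.*

*Proof.* Consider the section of $\Omega_R^\alpha$ by the coordinates $|i|<k$. It is an ellipsoid with semi-axes $R(1+|i|)^{-\alpha}$. Take a maximal $Rk^{-\alpha}$-separated subset containing $0$. The balls of radius $Rk^{-\alpha}$ around its points cover the section, and comparing volumes gives the claim. □

**Lemma 7 (Interpolation).** *Let $0<r\le1$ and $\Delta(r)=\min\{B_1,\,B_0(r/12)^\beta/(18\,s!)\}$.*

*(i) Let $x^1,\dots,x^T$ have mutual distances at least $r$, and let $\theta\in\{\pm1\}^T$. Then some $\Psi_\theta\in\mathcal H$ has $\Psi_\theta(x^j)=\theta_j\Delta(r)e_0$ for all $j$.*

*(ii) If $\|h\|=r$, then some $\Psi\in\mathcal H$ has $[\Psi(h)-\Psi(0)]_0\ge cr^q$, where $c=c(\beta,B_0,B_1)>0$.*

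*Proof.* (i) The function $f(x)=(1-\|x\|^2)_+^{s+2}$ is of class $C^{s+1}$. For $\|x\|<1$, $\|h\|=1$ and small $u$,

$$f(x+uh)=(1-\|x\|^2-2u\langle x,h\rangle-u^2)^{s+2}.$$

The absolute coefficients of this polynomial in $u$ sum to at most $3^{s+2}$. By Fact 4, $\|\mathcal D^lf\|\le l!\,3^{s+2}$ for $l\le s+1$. Put

$$\Psi_\theta(x)=\Delta(r)\sum_j\theta_jf\big(2(x-x^j)/r\big)\,e_0 .$$

The summands and their derivatives vanish outside disjoint open balls. Hence $\|\Psi_\theta(x)\|_\gamma\le B_1$ and $\|\mathcal D^l\Psi_\theta\|\le K_0(2/r)^l$ for $l\le s+1$, where $K_0=\Delta(r)(s+1)!\,3^{s+2}$. Consequently

$$\|\mathcal D^s\Psi_\theta(x)-\mathcal D^s\Psi_\theta(x')\|\le2K_0(2/r)^s\min\{1,\|x-x'\|/r\}\le2^{s+1}K_0r^{-\beta}\|x-x'\|^{\beta-s}.$$

The number $2^{s+1}K_0r^{-\beta}$ also bounds the derivatives of order at most $s$. It is at most $18\cdot12^s\,s!\,\Delta(r)r^{-\beta}\le B_0$.

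(ii) For $\beta\le1$, apply (i) to the points $0$ and $h$. For $\beta>1$, take $\Psi(x)=\tfrac12(B_0\wedge B_1)\sin\langle x,h/r\rangle\,e_0$. □

### D.1 Proof of Theorem 2

Take $r=C\epsilon^{1/\beta}$, with $C$ large and $\epsilon_0$ small, so that $r\le1$ and $\Delta(r)\ge2\epsilon$. Apply Lemma 6 with $k=\lfloor(R/r)^{1/\alpha}\rfloor$. By (3), for $\epsilon_0$ small it gives at least $e^{cX}$ points of $\Omega_R^\alpha$ with mutual distances at least $r$. By Lemma 7(i), the signs of output coordinate $0$ of the networks shatter these points. Clipping does not change those signs.

Let $\Sigma=\max\{M,D,U,H,S\}$. If $L\ge S$, the last feedforward network has a zero weight matrix and is constant, which is incompatible with shattering. So $L<S$. Deleting neurons without outgoing weights, we may also take $W\le S$.

Output coordinate $0$ involves only the tokens $|j|\le MU$. Treat all entries of the weight matrices, the biases, $\eta$, and these vectors $P_j$ as free parameters. The numbers of parameters and of operations are then polynomial in $\Sigma$. Fact 3 gives $e^{cX}\le C\Sigma^C$. Since $X\ge\epsilon_0^{-1/(\alpha\beta)}$ is large, $\log\Sigma\gtrsim X$.

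Next put $h=\min\{1,R(MU+2)^{-\alpha}\}\,e_{MU+1}\in\Omega_R^\alpha$. Every network has the same output coordinate $0$ at $h$ and at $0$. Lemma 7(ii) gives $c\|h\|^q\le2\epsilon$, which yields the bound on $MU$ for $\epsilon_0$ small.

Finally, the constant operator $(B_0\wedge B_1)(N+2)^{-\gamma}e_{N+1}$ belongs to $\mathcal H$. Every clipped network vanishes in coordinate $N+1$, which yields the bound on $N$. □

### D.2 Proof of Theorem 4

Let $k$ be the least integer with $\Theta_k\ge2n+1$. By (3), $k^{-\alpha}=(1+o(1))\delta_n$. Let $\kappa\le R\le k^\alpha$ and $r=Rk^{-\alpha}$. Lemma 6 gives $r$-separated points $0,x^1,\dots,x^{2n}$ in $\Omega_R^\alpha$.

Put $\lambda=(\kappa/R)^p$. Let $\nu$ give mass $\lambda/(2n)$ to each $x^j$ and mass $1-\lambda$ to $0$. Then $\nu\in\mathcal P_{\alpha,p}(\kappa)$. Draw the signs in Lemma 7(i) independently and uniformly at all $2n+1$ points.

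Each $x^j$ is absent from the training inputs with probability at least $1/2$. On that event the data are independent of $\theta_j$, so any prediction at $x^j$ has mean squared error at least $\Delta(r)^2$. The Bayes risk is therefore at least $\lambda\Delta(r)^2/2$.

With $R=\kappa$, the law $\nu$ is supported on $\Omega_\kappa^\alpha$ and the root risk is at least $(1+o(1))\,12^{-\beta}\epsilon_n/(18\sqrt2)$. Since $18\sqrt2<26$, this proves the first bound. With $R=k^\alpha$, the risk is at least $c\,k^{-\alpha p}$, which proves the second. □

### D.3 Proof of the lower bound in Theorem 5

The argument of Appendix D.2 applies unchanged, because the sign at an unseen input is still independent of everything observed. This gives the term in $n$.

For the term in $n_u$, fix a smooth $f$ supported in $(0,1/2)$ with $\int f^2=1$. For $0<r\le1$, let $h(u)=r\sqrt{n_u}\,f(n_uu)$ on $[0,1)$. Then $\|h\|=r$. Parseval's identity gives $\|h\|_{\lceil\alpha\rceil}\le Crn_u^{\lceil\alpha\rceil}$, and Hölder's inequality then gives $\|h\|_\alpha\le C_1rn_u^\alpha$.

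Let $\Psi_0$ be the operator of Lemma 7(ii). Let $\nu$ give mass $\lambda\le1/2$ to $h$ and mass $1-\lambda$ to $0$. With probability at least $1/2$, no test point lies in $(0,1/(2n_u))$. On that event the test inputs $0$ and $h$ produce the same observations. So every predictor has risk at least

$$\frac\lambda4\,\|\Psi_0(h)-\Psi_0(0)\|^2\ge c\lambda r^{2q}.$$

Two choices keep $\nu$ in $\mathcal P_{\alpha,p}(\kappa)$.

- The choice $r=(1\wedge\kappa/C_1)\,n_u^{-\alpha}$ and $\lambda=1/2$ gives the lower bound $c\,n_u^{-2\alpha q}$.
- The choice $r=1$ and $\lambda=\frac12(1\wedge\kappa/C_1)^pn_u^{-\alpha p}$ gives the lower bound $c\,n_u^{-\alpha p}$.

The worst-case risk is at least each of the three lower bounds obtained, and hence at least a constant times their sum. □
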